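\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ld}{\mathcal{L}^d}
\newcommand{\LL}[1]{\mathcal{L}^{#1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dive}{\nabla\!\cdot}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dd}{\,d}
\newcommand{\eps}{\varepsilon}

\title[A direct proof of the confined flow theorem]{No-flux continuity equations,\\ approximate first integrals and\\ confined Lagrangian flows}
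\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cont has shown that a positive bounded solution of a no-flux continuity equation, whose velocity is $BV$, tangent to the boundary and has absolutely continuous divergence bounded from below, is transported by a unique regular Lagrangian flow in the closed domain. His proof is a reduction to the Ambrosio--DiPerna--Lions theory. We give a short proof that assumes nothing from that theory. One commutator estimate and the Hahn--Banach theorem produce smooth approximate first integrals. Existence, uniqueness and transport then follow from a single inequality. The proof uses no boundary traces and no measures on path space, and it shows that tangency follows from the other hypotheses. We also shorten the analysis of Cont's boundary-current example, where one explicit trajectory is enough to rule out a regular Lagrangian flow.
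\end{abstract}

\maketitle
\tableofcontents

%=====================================================================
\section{Density flows and deterministic transport in domains}\label{sec:intro}
%=====================================================================

\subsection{Probability flows in bounded domains}

Reflected diffusion models \cite{LouErmon} generate samples in a bounded domain $\Omega\subset\R^d$ by reversing the marginal densities $(p_t)$ of a diffusion reflected at $\partial\Omega$. If the drift is $f$ and the diffusion coefficient is $\sigma$, these densities and the flux $J=fp-\frac12\sigma^2\nabla p$ satisfy
\begin{equation}\label{eq:classical}
\partial_tp+\dive J=0\quad\text{in }\Omega,\qquad J\cdot\nu=0\quad\text{on }\partial\Omega,
\end{equation}
where $\nu$ is the outer normal. Deterministic samplers replace the diffusion by the equation $\dot Z=v(Z,t)$ with $v=J/p$, which has no reflection term. One therefore needs to know, for a general solution of \eqref{eq:classical}, whether $v$ has a flow that stays in $\bar\Omega$ and carries $p_0$ to $p_t$. Cont \cite{Cont} gave a sufficient condition and a counterexample. The purpose of this paper is to simplify the proofs of both.

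\subsection{Main results}

The first result is \cite[Theorem A]{Cont} with one hypothesis deleted. The terminology and the hypotheses (F0)--(F4) are recalled in Section~\ref{sec:prelim}.

\begin{thmx}[Confined flow; Section \ref{sec:A}]\label{thm:A}
Let $\Omega$ be a bounded Lipschitz domain and assume \textup{(F0)--(F3)}: $(p,J)$ is a no-flux weak solution with $p>0$ a.e., and $v=J/p$ is in $L^1_tBV$ up to the boundary, with absolutely continuous divergence and $[\dive v]^-\in L^1_tL^\infty(\Omega)$. Then, up to null sets, $v$ has exactly one regular Lagrangian flow $Z$ on $\bar\Omega$. It has compressibility constant
\[
L_0:=\exp\int_0^T\big\|[\dive v_t]^-\big\|_{L^\infty(\Omega)}\dd t,
\]
and $Z(t,\cdot)_\#(p_0\,\Ld\llcorner\Omega)=p_t\,\Ld\llcorner\Omega$ for all $t\in[0,T]$. Moreover, the tangency condition \textup{(F4)}, which is assumed in \cite{Cont}, holds automatically.
\end{thmx}

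The idea is that of the method of characteristics. If $\Phi$ is a smooth solution of $\partial_t\Phi+v\cdot\nabla\Phi=0$ with $\Phi(x,\tau)=x_i$, then $\Phi(x,0)$ is the $i$-th coordinate of $Z(\tau,x)$. A rough field need not have such a first integral. We show, however, that there are smooth $\Phi$ with prescribed values at time $\tau$ for which $\partial_t\Phi+v\cdot\nabla\Phi$ is arbitrarily small in $L^1$. A flow with bounded compression cannot concentrate where the error is large, so these functions still determine the flow. They also force the flows of the mollified fields to converge.

The second result is \cite[Theorem B]{Cont}.

\begin{thmx}[Boundary current; Section \ref{sec:B}]\label{thm:B}
Let $\Omega=\T\times(0,1)$ with $\T=\R/2\pi\mathbb Z$. The pair $(p,J)$ in \eqref{eq:example} is smooth on $\bar\Omega\times[0,T]$ and solves \eqref{eq:classical}. The density is positive in $\Omega$ and vanishes linearly on $\partial\Omega$. With $v=J/p$, the following hold.
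\begin{itemize}
\item[(i)] In the class $\mathcal C_p$ of Section \ref{sec:weighted}, $p$ is the only solution with datum $p_0$ of the no-flux Fokker--Planck equation with $\sigma=1$ and $f=v+\frac12\nabla\log p$.
\item[(ii)] The normal component of $v$ is continuous up to the walls. There it is a.e.\ nonzero, and it points outward on a moving half of each wall. The tangential component grows like $1/\dist(x,\partial\Omega)$, $v$ is integrable on no collar, and \textup{(F2)} and \textup{(F3)} fail.
\item[(iii)] Almost every point of $\Omega$ starts a unique integral curve, which exists and stays in $\Omega$ for all times. These curves carry $p_0\LL2$ to $p_t\LL2$ for every $t$.
\item[(iv)] For each $T>0$ there is $t_*\in(0,T]$ such that, whenever $Z(\cdot,x)$ is an integral curve from $x$ for a.e.\ $x$, the density of $Z(t_*,\cdot)_\#\LL2$ is essentially unbounded. It grows like the inverse distance from the starting point to the wall, along suitable open sets of starting points. Hence there is no regular Lagrangian flow on $[0,T]$.
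\end{itemize}
\end{thmx}

\subsection{Earlier work and what is simplified}

The proof of Theorem \ref{thm:A} in \cite{Cont} extends $v$ by zero, computes the divergence of the extension from the $BV$ trace theorem and (F4), and quotes Ambrosio's well-posedness theorem \cite{Ambrosio04,Ambrosio08}. The same reduction is indicated in the introduction of \cite{ABRV}. The reduction is brief because the difficulty lies in the quoted theorem. Indeed, taking $p$ constant on a large ball shows that Theorem \ref{thm:A} contains the existence and uniqueness of flows for compactly supported divergence-free $BV$ fields.

Section \ref{sec:A} replaces both the reduction and the quoted theorem, and should be compared with the two together. It is simpler in three respects.
\begin{itemize}
\item The usual proof of renormalisation splits $Dv$ into absolutely continuous and singular parts and combines two commutator estimates. We keep the divergence term inside the commutator. One estimate then covers all of $Dv$, and no fine property of $BV$ functions is needed.
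\item The passage from the continuity equation to the flow in \cite{Ambrosio08} uses the superposition principle, compactness of measures on curves, and a proof that generalised flows are deterministic. We use the Hahn--Banach theorem and the fundamental theorem of calculus.
\item The boundary requires no traces. What the construction needs from tangency is obtained by renormalising $p$ into $\mathbf 1_{\{p>0\}}=\mathbf 1_\Omega$.
\end{itemize}

Several of the ideas are borrowed. Commutators and renormalisation are due to DiPerna and Lions \cite{DL}, and the optimisation of the kernel to Bouchut \cite{Bouchut} and Ambrosio \cite{Ambrosio04}. Lemma \ref{lem:kernel} is Alberti's averaging argument (see \cite{Crippa}), stated with the trace term included. For divergence-free fields, Alberti's kernels are applied to the whole derivative in \cite{DRI,HS}. Chain rules at a boundary, in the language of normal traces, are developed and used in \cite{ACM,CDS}.

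The closest predecessor of Lemma \ref{lem:first} is the equivalence between uniqueness and smooth approximation proved by Bouchut and Crippa \cite{BC}. The related fact that essential skew-adjointness of $v\cdot\nabla$ gives uniqueness of the flow is recorded in \cite{Aizenman} and proved in \cite{GKPZ}. Flows are built from renormalised solutions in \cite{DL}, and other direct proofs of their uniqueness appear in \cite{HLB,Rudolph}.

In Theorem \ref{thm:B}, the example, its first integral and the cancellation in the energy identity are Cont's. We replace his transit lemma by an explicit trajectory, and his boundary-layer estimates by the classical logarithmic cutoff.

\subsection{Outline}

Section \ref{sec:prelim} contains the definitions and the two textbook results we rely on. Theorem \ref{thm:A} is proved in Section \ref{sec:A} and Theorem \ref{thm:B} in Section \ref{sec:B}. Section \ref{sec:discussion} comments on the hypotheses.

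%=====================================================================
\section{Definitions and preliminaries}\label{sec:prelim}
%=====================================================================

We write $\Ld$ for Lebesgue measure, $Q_\tau:=\Omega\times(0,\tau)$ and $Z_t:=Z(t,\cdot)$. The operators $\nabla$, $D$ and all convolutions act on the space variable.

\begin{definition}[No-flux weak solution]
A \emph{no-flux weak solution} consists of a narrowly continuous curve $(p_t)_{t\in[0,T]}$ of probability densities on $\Omega$, with $p\in L^\infty(Q_T)$, and a flux $J\in L^1(Q_T;\R^d)$, such that
\begin{equation}\label{eq:NF}\tag{NF}
\int_{Q_T}\big(p\,\partial_t\varphi+J\cdot\nabla\varphi\big)+\int_\Omega p_0\,\varphi(\cdot,0)=0
\qquad\text{for all }\varphi\in C_c^\infty\big(\R^d\times(-\infty,T)\big).
\end{equation}
\end{definition}

\begin{definition}[Regular Lagrangian flow]\label{def:rlf}
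A measurable map $Z:[0,T]\times\bar\Omega\to\bar\Omega$ is a \emph{regular Lagrangian flow} of $v$ on $\bar\Omega$, with compressibility constant $L$, if
\begin{itemize}
\item[(a)] for a.e.\ $x\in\Omega$, $Z_t(x)=x+\int_0^tv(Z_s(x),s)\dd s$ for all $t\in[0,T]$;
\item[(b)] $(Z_t)_\#(\Ld\llcorner\Omega)\le L\,\Ld$ for all $t\in[0,T]$.
\end{itemize}
\end{definition}

By (b) and Fubini's theorem, the values of $v$ on a null set, such as $\partial\Omega\times(0,T)$, play no role.

\begin{assumption}[The hypotheses of \cite{Cont}]
Let $\Omega$ be a bounded Lipschitz domain.
\begin{itemize}
\item[(F0)] $(p,J)$ is a no-flux weak solution and $p_0\in L^\infty(\Omega)$.
\item[(F1)] $p>0$ a.e.\ in $Q_T$. We put $v:=J/p$.
\item[(F2)] $v\in L^1(0,T;BV_{\rm loc}(\Omega))\cap L^1(0,T;BV(\Omega\cap U))$ for some open $U\supset\partial\Omega$.
\item[(F3)] For a.e.\ $t$ the divergence of $v_t$ in $\Omega$ is a function $\dive v_t$, and $[\dive v]^-\in L^1(0,T;L^\infty(\Omega))$.
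\end{itemize}
The remaining hypothesis of \cite{Cont}, which we do not make, is
\begin{itemize}
\item[(F4)] for a.e.\ $t$, the $BV$ trace of $v_t$ is orthogonal to $\nu$ at $\mathcal H^{d-1}$-a.e.\ point of $\partial\Omega$.
\end{itemize}
\end{assumption}

As $\Omega\setminus U$ is a compact subset of $\Omega$, (F2) says exactly that $v\in L^1(0,T;BV(\Omega))$.

Apart from basic measure theory, functional analysis and the Cauchy--Lipschitz theory, we use the following two facts. The second is needed only for Theorem \ref{thm:B}(i).

\begin{lemma}[Extension by reflection {\cite[Definition 3.20, Proposition 3.21]{AFP}}]\label{lem:ext}
For a bounded Lipschitz domain $\Omega$ there is a bounded linear map $E:BV(\Omega;\R^d)\to BV(\R^d;\R^d)$ such that $Eb=b$ in $\Omega$ and $|DEb|(\partial\Omega)=0$ for every $b$.
\end{lemma}

The map $E$ is made of reflections in Lipschitz charts and a partition of unity, so it preserves joint measurability in $(x,t)$.

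\begin{lemma}[{\cite[Chapter III, Lemma 1.2]{Temam}}]\label{lem:lions}
If $G\in L^2(0,T;H^1_0(\Omega))$ and $\partial_tG\in L^2(0,T;H^{-1}(\Omega))$, then $G\in C([0,T];L^2(\Omega))$ and $\frac{d}{dt}\|G\|_{L^2}^2=2\langle\partial_tG,G\rangle$ in $\mathcal D'(0,T)$.
\end{lemma}

%=====================================================================
\section{The confined flow}\label{sec:A}
%=====================================================================

In this section (F0)--(F3) are in force. We extend $v$ and $a:=\dive v\in L^1(Q_T)$ by zero from $Q_T$ to $\R^d\times\R$.

\subsection{A chain rule up to the boundary}

A \emph{kernel} is a nonnegative $\rho\in C_c^\infty(\R^d)$ with integral one. For a $d\times d$ matrix $M$, set
\[
\Lambda(M,\rho):=\int_{\R^d}\big|\dive\big(\rho(z)Mz\big)\big|\dd z
=\int_{\R^d}\big|\nabla\rho(z)\cdot Mz+\rho(z)\tr M\big|\dd z .
\]

\begin{lemma}[Almost invariant kernels]\label{lem:kernel}
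For every $\delta>0$ there are finitely many kernels $\rho^1,\dots,\rho^N$ such that $\min_j\Lambda(M,\rho^j)<\delta$ whenever $|M|=1$.
\end{lemma}

\begin{proof}
Fix $M$ and a kernel $\eta$. The kernels $\eta_s(z):=e^{-s\tr M}\eta(e^{-sM}z)$ satisfy $\partial_s\eta_s+\dive(\eta_sMz)=0$. Their average $\rho:=S^{-1}\int_0^S\eta_s\dd s$ therefore has $\dive(\rho Mz)=(\eta_0-\eta_S)/S$, and $\Lambda(M,\rho)\le2/S$. Hence the open sets $\{\Lambda(\cdot,\rho)<\delta\}$ cover the compact sphere $\{|M|=1\}$.
\end{proof}

\begin{proposition}[Chain rule]\label{prop:chain}
Let $I$ be an open interval. Let $u\in L^\infty(\R^d\times I)$ vanish outside $\Omega\times I$ and satisfy $\partial_tu+\dive(uv)=0$ in $\mathcal D'(\R^d\times I)$. Then for every $\beta\in C^1(\R)$ with $\beta(0)=0$,
\begin{equation}\label{eq:chain}
\partial_t\beta(u)+\dive\big(\beta(u)v\big)+\big(u\beta'(u)-\beta(u)\big)a=0
\qquad\text{in }\mathcal D'(\R^d\times I).
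\end{equation}
\end{proposition}

\begin{proof}
Call the left-hand side $R$. Put $w_t:=Ev_t$ for $t\in(0,T)$ and $w_t:=0$ otherwise. Then $w\in L^1(\R^{d+1})$, $uv=uw$, and $Dw=(\partial_jw_i)_{ij}$ is a finite measure on $\R^{d+1}$. Write $Dw=M\mu$ with $\mu=|Dw|$ and $|M|=1$. By Lemma \ref{lem:ext} and (F3),
\begin{equation}\label{eq:mu}
\mu(\partial\Omega\times\R)=0,\qquad a\,\LL{d+1}=\mathbf 1_\Omega\,(\tr M)\,\mu .
\end{equation}

\emph{Step 1: mollification.} Fix a kernel $\rho$ and let $u_\eps(x,t):=\int u(x-\eps z,t)\rho(z)\dd z$. Convolving the equation with $\eps^{-d}\rho(\cdot/\eps)$ gives
\[
\partial_tu_\eps+w\cdot\nabla u_\eps+au_\eps=r_\eps:=\int u(x-\eps z,t)\,c_{\eps,z}(x,t)\dd z,
\]
where
\[
c_{\eps,z}(x,t):=\nabla\rho(z)\cdot\frac{w(x,t)-w(x-\eps z,t)}{\eps}+\rho(z)\,a(x,t).
\]
In particular $u_\eps\in W^{1,1}_{\rm loc}$. Since $u_\eps$ is also smooth in $x$, the ordinary chain and product rules yield
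\begin{equation}\label{eq:chaineps}
\partial_t\beta(u_\eps)+\dive\big(\beta(u_\eps)w\big)+u_\eps\beta'(u_\eps)\,a-\beta(u_\eps)(\tr M)\mu=\beta'(u_\eps)\,r_\eps .
\end{equation}
As $\eps\downarrow0$, $u_\eps\to u$ boundedly and in $L^1_{\rm loc}$. Outside $\bar\Omega$, the function $\beta(u_\eps)$ vanishes except on a layer $\{0<\dist(x,\Omega)\le C_\rho\eps\}$. These layers decrease to the empty set, so their $\mu$-measure tends to zero. By \eqref{eq:mu}, the left-hand side of \eqref{eq:chaineps} thus tends to $R$ in $\mathcal D'$. For each test function $\varphi$ we obtain
\begin{equation}\label{eq:Rbound}
|\langle R,\varphi\rangle|\le C\limsup_{\eps\downarrow0}\int\|\varphi\,c_{\eps,z}\|_{L^1}\dd z,
\qquad C:=\|u\|_\infty\max_{|s|\le\|u\|_\infty}|\beta'(s)| .
\end{equation}

\emph{Step 2: the commutator estimate.} Let $T_h$ be translation by $h$ in space, $T_ha(x,t)=a(x-h,t)$. As distributions, $(w-T_{\eps z}w)/\eps=\int_0^1T_{\eps sz}(Mz\,\mu)\dd s$. With \eqref{eq:mu} this gives
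\[
c_{\eps,z}=\int_0^1T_{\eps sz}m_z\dd s+\rho(z)\int_0^1\big(a-T_{\eps sz}a\big)\dd s,
\]
where $m_z:=\big(\nabla\rho(z)\cdot Mz+\mathbf 1_\Omega\,\rho(z)\tr M\big)\mu$. Translations are continuous in $L^1$ and $\varphi$ is uniformly continuous. Hence $\|\varphi\,c_{\eps,z}\|_{L^1}\le\int|\varphi|\dd|m_z|+o(1)$, uniformly for $z\in\operatorname{supp}\rho$, and \eqref{eq:Rbound} becomes
\[
|\langle R,\varphi\rangle|\le C\int|\varphi|\Big(\int\big|\nabla\rho(z)\cdot Mz+\mathbf 1_\Omega\,\rho(z)\tr M\big|\dd z\Big)\dd\mu .
\]
So $R=\gamma\mu$, with $|\gamma|$ at most $C$ times the inner integral. Over $\Omega$ that integral equals $\Lambda(M,\rho)$. Outside $\bar\Omega$ we have $R=0$, and $\mu$ gives no mass to $\partial\Omega\times I$. Therefore
\[
|\gamma|\le C\,\Lambda(M,\rho)\qquad\mu\text{-a.e.\ in }\R^d\times I .
\]

\emph{Step 3: choice of the kernel.} Neither $\gamma$ nor $C$ depends on $\rho$. The kernels of Lemma \ref{lem:kernel} give $|\gamma|\le C\delta$ $\mu$-a.e.\ for every $\delta>0$. Thus $R=0$.
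\end{proof}

\subsection{Tangency and approximate first integrals}

We apply the chain rule twice, with $\beta(s)$ approaching first $\mathbf 1_{\{s>0\}}$ and then $|s|$.

\begin{corollary}[Tangency is automatic]\label{cor:tangent}
For a.e.\ $t$, the zero extension of $v_t$ has divergence $a_t$ in $\mathcal D'(\R^d)$. In particular \textup{(F4)} holds.
\end{corollary}

\begin{proof}
By \eqref{eq:NF}, Proposition \ref{prop:chain} applies on $I=(0,T)$ to the zero extension of $p$. Take $\beta(s)=1-e^{-ks}$ and let $k\to\infty$. By (F1), $\beta(p)\to\mathbf 1_\Omega$ and $p\beta'(p)\to0$, boundedly and a.e. Since $\partial_t\mathbf 1_\Omega=0$, the limit of \eqref{eq:chain} is $\dive v=a$ in $\mathcal D'(\R^d\times(0,T))$. Hence, for a.e.\ $t$,
\[
\int_\Omega\big(v_t\cdot\nabla\varphi+a_t\varphi\big)=0\qquad\text{for all }\varphi\in C_c^\infty(\R^d).
\]
This is the first assertion, and the only one used below. By the Gauss--Green formula that characterises the $BV$ trace, the integral equals $\int_{\partial\Omega}\varphi\,v_t\cdot\nu\dd\mathcal H^{d-1}$, which gives (F4).
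\end{proof}

\begin{lemma}[Approximate first integrals]\label{lem:first}
Let $\tau\in(0,T]$, $\zeta\in C^\infty(\R^d)$ and $\delta>0$. There is $\Phi\in C^\infty(\R^{d+1})$ with
\[
\Phi(\cdot,\tau)=\zeta,\qquad\|\partial_t\Phi+v\cdot\nabla\Phi\|_{L^1(Q_\tau)}<\delta .
\]
\end{lemma}

\begin{proof}
We claim that the functions $\partial_t\varphi+v\cdot\nabla\varphi$, with $\varphi\in C_c^\infty(\R^d\times(-\infty,\tau))$, are dense in $L^1(Q_\tau)$. Given this, choose one within $\delta$ of $-v\cdot\nabla\zeta$ and put $\Phi:=\zeta+\varphi$.

By the Hahn--Banach theorem, it suffices to show that any $u\in L^\infty(Q_\tau)$ annihilating these functions is zero. The zero extension of such a $u$ satisfies the hypotheses of Proposition \ref{prop:chain} on $I=(-\infty,\tau)$. Take $\beta(s)=\sqrt{s^2+\kappa^2}-\kappa$, for which $|s\beta'(s)-\beta(s)|\le\kappa$, and let $\kappa\downarrow0$. We get $\partial_t|u|+\dive(|u|v)=0$. As $u$ has bounded support, $t\mapsto\int|u(x,t)|\dd x$ is a.e.\ equal to a constant on $I$. It vanishes for $t<0$, so $u=0$.
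\end{proof}

\subsection{Proof of Theorem \ref{thm:A}}

Suppose that a map $X$ with values in a compact set $K$ satisfies (a) and (b) of Definition \ref{def:rlf} for an integrable field $b$. For smooth $\Phi$, integrate $\frac{d}{dt}\Phi(X_t(x),t)$ over $Q_\tau$ and use (b). This gives
\begin{equation}\label{eq:key}
\boxed{\ \big\|\Phi(X_\tau,\tau)-\Phi(\cdot,0)\big\|_{L^1(\Omega)}\le L\int_0^\tau\!\!\int_K|\partial_t\Phi+b\cdot\nabla\Phi|\dd x\dd t .\ }
\end{equation}
From now on $\Phi$ is the function given by Lemma \ref{lem:first} for $(\tau,\zeta,\delta)$. For every regular Lagrangian flow $Z$ of $v$ on $\bar\Omega$ with constant $L$, \eqref{eq:key} implies
\begin{equation}\label{eq:key2}
\big\|\zeta(Z_\tau)-\Phi(\cdot,0)\big\|_{L^1(\Omega)}\le L\delta .
\end{equation}

\emph{Step 1: uniqueness.} Let $Z,Z'$ be two such flows, with constants $L,L'$. Then $\|\zeta(Z_\tau)-\zeta(Z'_\tau)\|_{L^1}\le(L+L')\delta$. Taking $\zeta(x)=x_i$ and $\delta\downarrow0$ gives $Z_\tau=Z'_\tau$ a.e. For a.e.\ $x$ the two trajectories therefore agree at rational times, and by continuity at all times.

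\emph{Step 2: transport.} Test \eqref{eq:NF} with $\Phi$ times a smooth function of $t$ that drops from $1$ to $0$ just before $\tau$. In the limit, narrow continuity gives
\[
\int_\Omega p_\tau\,\zeta-\int_\Omega p_0\,\Phi(\cdot,0)=\int_{Q_\tau}p\,(\partial_t\Phi+v\cdot\nabla\Phi).
\]
Combining this with \eqref{eq:key2},
\[
\Big|\int_\Omega p_\tau\,\zeta-\int_\Omega p_0\,\zeta(Z_\tau)\Big|\le\big(\|p\|_\infty+L\|p_0\|_\infty\big)\delta .
\]
Since $\delta$ and $\zeta$ are arbitrary, $Z_\tau$ carries $p_0\Ld\llcorner\Omega$ to $p_\tau\Ld\llcorner\Omega$, for every $\tau$.

\emph{Step 3: the mollified flows converge.} Let $v^k$ be the convolution of $v$ with a kernel supported in the ball of radius $1/k$. Then $v^k\to v$ in $L^1(\R^{d+1})$ and $v^k\in L^1(0,T;C_b^2)$. Let $Z^k$ be its classical flow. By Corollary \ref{cor:tangent}, $\dive v^k_t\ge-\|a_t^-\|_\infty$. Liouville's formula gives $\det DZ^k_t\ge1/L_0$, so $Z^k$ satisfies (b) with constant $L_0$. The diffeomorphism $Z_t^k$ fixes every point outside $K_k:=\{\dist(\cdot,\Omega)\le1/k\}$, and hence maps $\Omega$ into $K_k$.

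Apply \eqref{eq:key} with $b=v^k$ and $K=K_k$. Since $\Ld(K_k\setminus\Omega)\to0$,
\[
\limsup_{k\to\infty}\big\|\zeta(Z^k_\tau)-\Phi(\cdot,0)\big\|_{L^1(\Omega)}\le L_0\delta .
\]
Taking $\zeta(x)=x_i$ shows that $(Z^k_\tau)_k$ is a Cauchy sequence in $L^1(\Omega)$ for every $\tau$. By dominated convergence, $Z^k$ converges in $L^1(Q_T)$ to some $Y$. The bound (b) is preserved by $L^1(\Omega)$ convergence, so it holds for $Y_t$, with constant $L_0$, for a.e.\ $t$.

\emph{Step 4: the limit is a confined flow.} Write $v(Y)$ for $v(Y_t(x),t)$, and similarly for other compositions. For $g\in C_c(\R^{d+1};\R^d)$,
\[
\|v^k(Z^k)-v(Y)\|_{L^1(Q_T)}\le L_0\|v^k-g\|_{L^1}+\|g(Z^k)-g(Y)\|_{L^1(Q_T)}+L_0\|g-v\|_{L^1}.
\]
Letting $k\to\infty$ and then $g\to v$ in $L^1$, we see that the left-hand side tends to zero. Set $Z_t(x):=x+\int_0^tv(Y_s(x),s)\dd s$. The integral equation for $Z^k$ now gives
\[
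\int_\Omega\sup_{t\le T}|Z^k_t(x)-Z_t(x)|\dd x\longrightarrow0 .
\]
It follows that $Z=Y$ a.e., which is (a), and that (b) holds with constant $L_0$ at every time. It also follows that almost every trajectory lies in $\bigcap_kK_k=\bar\Omega$. On the remaining null set of starting points put $Z_t(x):=x$. Together with Corollary \ref{cor:tangent}, this proves Theorem \ref{thm:A}. \qed

%=====================================================================
\section{The boundary current}\label{sec:B}
%=====================================================================

\subsection{The example}

Let $\Omega=\T\times(0,1)$, $\lambda>0$, $\xi:=x_1-t$ and $m:=1+\frac12\cos\xi$. The pair introduced in \cite{Cont} is
\begin{equation}\label{eq:example}
p=\tfrac14\,m\sin(\pi x_2),\qquad J=p\,e_1+\nabla^\perp\psi,\qquad\psi=\tfrac\lambda\pi\sin(\pi x_2)\cos\xi,
\end{equation}
with $\nabla^\perp=(\partial_2,-\partial_1)$. We have $\int_\Omega p_t=1$ and $\dive J=\partial_1p=-\partial_tp$. In terms of $r:=\dist(x,\partial\Omega)=\min(x_2,1-x_2)$,
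\begin{equation}\label{eq:linear}
r/4\le p\le Cr,\qquad|J_2|\le Cr .
\end{equation}
In particular \eqref{eq:classical} holds. A direct computation gives
\begin{equation}\label{eq:v}
v_1=1+\frac{4\lambda\cot(\pi x_2)\cos\xi}{m},\qquad
v_2=\frac{4\lambda\sin\xi}{\pi m},\qquad
\dive v=-\frac{4\lambda\cot(\pi x_2)\sin\xi}{m^2}.
\end{equation}
Thus $v_2$ is smooth on $\bar\Omega$ and vanishes only where $\sin\xi=0$. It points outward on the lower wall where $\sin\xi<0$, and on the upper wall where $\sin\xi>0$. Where $\cos\xi\ne0$, $|v_1|$ is of order $1/r$ near the walls, so $v$ is integrable on no collar. At every time, $\dive v$ is unbounded below near each wall. This proves Theorem \ref{thm:B}(ii).

\subsection{Uniqueness of the density evolution}\label{sec:weighted}

The class $\mathcal C_p$ consists of the $q\ge0$ for which $h:=q/p$ is bounded and $\int_{Q_T}p|\nabla h|^2<\infty$. Such a $q$ solves the no-flux Fokker--Planck equation with drift $f=v+\frac12\nabla\log p$ if it satisfies \eqref{eq:NF} with the flux
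\[
fq-\tfrac12\nabla q=hJ-\tfrac12p\nabla h .
\]
The choice $h=1$ shows that $p$ is a solution.

\begin{proof}[Proof of Theorem \ref{thm:B}(i)]
Let $q\in\mathcal C_p$ be a solution with datum $p_0$, and put $g:=q/p-1$. Then $\partial_t(pg)=-\dive(gJ-\frac12p\nabla g)\in L^2(0,T;H^{-1})$, with zero initial datum. Let $\chi=\chi(x_2)$ be Lipschitz with compact support in $(0,1)$. On that support $p$ is smooth and bounded below, so Lemma \ref{lem:lions} applies to $G=\chi\sqrt p\,g$, and $G(0)=0$. Using $\partial_tp=-\dive J$ and $\int\dive(g^2\chi^2J)=0$, we find
\begin{align*}
\frac{d}{dt}\int_\Omega pg^2\chi^2
&=\int_\Omega(2gJ-p\nabla g)\cdot\nabla(g\chi^2)+\int_\Omega g^2\chi^2\,\dive J\\
&=\int_\Omega g^2\big(2\chi\chi'J_2+p\,\chi'^2\big)-\int_\Omega p\,|\nabla(g\chi)|^2 .
\end{align*}
Choose $\chi=(1+n^{-1}\log r)^+$. Then $0\le\chi\le1$, $\chi=0$ for $r\le e^{-n}$, and $|\chi'|\le1/(nr)$. By \eqref{eq:linear}, the right-hand side is at most
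\[
C\|g\|_\infty^2\int_{e^{-n}}^{1/2}\Big(\frac1n+\frac1{n^2r}\Big)\dd r\le\frac{2C\|g\|_\infty^2}{n}.
\]
Integrate in time and let $n\to\infty$. Since $\chi\uparrow1$, we get $\int_\Omega pg^2=0$ for a.e.\ $t$, that is, $q=p$.
\end{proof}

\subsection{Characteristics and unbounded compression}

\begin{proof}[Proof of Theorem \ref{thm:B}(iii)--(iv)]
\emph{(iii).} The field $v$ is smooth in $\Omega$, and
\[
\partial_t\psi+v\cdot\nabla\psi=p^{-1}\,\nabla^\perp\psi\cdot\nabla\psi=0 .
\]
Let $O_t:=\{x\in\Omega:\psi(x,t)\ne0\}$, an open set of full measure. Along a curve passing through $O_t$ at time $t$, $\psi$ is a nonzero constant, so $\sin(\pi x_2)$ is bounded away from zero. The curve thus stays in a compact subset of $\Omega$, and is unique and global in both time directions. Consequently the flow $Z_t$ is a diffeomorphism from $O_0$ onto $O_t$. Liouville's formula and the continuity equation give
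\begin{equation}\label{eq:liouville}
p_t(Z_t(x))\,\det DZ_t(x)=p_0(x),
\end{equation}
which is the transport identity.

\emph{(iv).} By uniqueness, any map as in the statement agrees a.e.\ with this flow. By \eqref{eq:liouville}, the density of $(Z_t)_\#\LL2$ at $Z_t(x)$, $x\in O_0$, is
\[
\varrho_t(x):=p_t(Z_t(x))/p_0(x).
\]
Let $t_*:=\min\{T,\pi/(8\lambda)\}$ and $\ell:=4\lambda t_*/\pi\in(0,\frac12]$. On $\{\xi=\pi/2\}$, \eqref{eq:v} reduces to $v=(1,4\lambda/\pi)$. So, for $0<s<\frac14$, the straight line
\[
t\longmapsto\Big(\frac\pi2+t,\ s+\frac{4\lambda t}{\pi}\Big),\qquad0\le t\le t_*,
\]
is an integral curve inside $\Omega$. Along it,
\[
\varrho_{t_*}\Big(\frac\pi2,s\Big)=\frac{\sin\pi(s+\ell)}{\sin\pi s}>\frac cs,
\]
with $c>0$ independent of $s$. By continuous dependence on the initial point, $\varrho_{t_*}(x)>c/x_2>c/(2s)$ on an open neighbourhood $V_s$ of $(\frac\pi2,s)$. The matching bound $\varrho_{t_*}\le C/r$ follows from \eqref{eq:linear}. The density of $(Z_{t_*})_\#\LL2$ therefore exceeds $c/(2s)$ on the nonempty open set $Z_{t_*}(V_s\cap O_0)$. As $s$ is arbitrarily small, no compressibility constant exists.
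\end{proof}

%=====================================================================
\section{Discussion}\label{sec:discussion}
%=====================================================================

In \cite[Corollary 3.3]{Cont}, tangency is derived for densities that are $C^1$ and strictly positive on $\bar\Omega$. Whether it is an independent requirement in general is left open in \cite[Remark 4.9]{Cont}. Corollary \ref{cor:tangent} shows that it is not, even if $p$ degenerates at the wall. A no-flux solution with $p>0$ a.e.\ can violate tangency only if it also violates (F2) or (F3), as the boundary current does.

The proof also separates the roles of the remaining hypotheses. The chain rule, uniqueness and transport need only $v\in L^1_tBV(\Omega)$ with absolutely continuous divergence. Positivity of $p$ enters in Corollary \ref{cor:tangent}, and the lower bound on the divergence enters in the construction of the flow.

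The method has two limitations. The functions of Lemma \ref{lem:first} are obtained by duality, so it gives no rate for the convergence of the mollified flows. It also uses $BV$ regularity up to the boundary, through Lemma \ref{lem:ext}. We have not addressed whether, for the unbounded fields allowed here, that regularity can be replaced by a vanishing normal Lebesgue trace in the sense of \cite{CDRIN}.

\begin{thebibliography}{99}

\bibitem{Aizenman} M. Aizenman, \emph{On vector fields as generators of flows: a counterexample to Nelson's conjecture}, Ann. of Math. \textbf{107} (1978), 287--296.

\bibitem{Ambrosio04} L. Ambrosio, \emph{Transport equation and Cauchy problem for $BV$ vector fields}, Invent. Math. \textbf{158} (2004), 227--260.

\bibitem{Ambrosio08} L. Ambrosio, \emph{Transport equation and Cauchy problem for non-smooth vector fields}, Lecture Notes in Math. 1927, Springer, 2008, 1--41.

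\bibitem{ABRV} L. Ambrosio, S. Bianchini, F. Renzi and F. Vitillaro, \emph{Non-branching properties of regular Lagrangian flows and well posedness of the continuity equation in the class of nonnegative solutions}, arXiv:2610.17129.

\bibitem{ACM} L. Ambrosio, G. Crippa and S. Maniglia, \emph{Traces and fine properties of a $BD$ class of vector fields and applications}, Ann. Fac. Sci. Toulouse Math. \textbf{14} (2005), 527--561.

\bibitem{AFP} L. Ambrosio, N. Fusco and D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.

\bibitem{Bouchut} F. Bouchut, \emph{Renormalized solutions to the Vlasov equation with coefficients of bounded variation}, Arch. Ration. Mech. Anal. \textbf{157} (2001), 75--90.

\bibitem{BC} F. Bouchut and G. Crippa, \emph{Uniqueness, renormalization, and smooth approximations for linear transport equations}, SIAM J. Math. Anal. \textbf{38} (2006), 1316--1328.

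\bibitem{Cont} R. Cont, \emph{Reflected diffusions, no-flux continuity equations and confined Lagrangian flows in bounded domains}, arXiv:2607.28344.

\bibitem{Crippa} G. Crippa, \emph{The flow associated to weakly differentiable vector fields}, PhD thesis, Scuola Normale Superiore and Universit\"at Z\"urich, 2007.

\bibitem{CDRIN} G. Crippa, L. De Rosa, M. Inversi and M. Nesi, \emph{Normal traces and applications to continuity equations on bounded domains}, arXiv:2405.11486.

\bibitem{CDS} G. Crippa, C. Donadello and L. V. Spinolo, \emph{Initial-boundary value problems for continuity equations with $BV$ coefficients}, arXiv:1304.0975.

\bibitem{DRI} L. De Rosa and M. Inversi, \emph{Dissipation in Onsager's critical classes and energy conservation in $BV\cap L^\infty$ with and without boundary}, Comm. Math. Phys. \textbf{405} (2024).

\bibitem{DL} R. J. DiPerna and P.-L. Lions, \emph{Ordinary differential equations, transport theory and Sobolev spaces}, Invent. Math. \textbf{98} (1989), 511--547.

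\bibitem{GKPZ} N. A. Gusev, M. V. Korobkov, E. Yu. Panov and K. Yu. Zamana, \emph{On flows generated by square-integrable vector fields}, arXiv:2609.03831.

\bibitem{HLB} M. Hauray and C. Le Bris, \emph{A new proof of the uniqueness of the flow for ordinary differential equations with $BV$ vector fields}, arXiv:1304.6526.

\bibitem{HS} L. Huysmans and A. R. Said, \emph{Mixing estimates for passive scalar transport by $BV$ vector fields}, arXiv:2504.03023.

\bibitem{LouErmon} A. Lou and S. Ermon, \emph{Reflected diffusion models}, Proceedings of the 40th International Conference on Machine Learning, 2023.

\bibitem{Rudolph} F. Rudolph, \emph{Transport by rough vector fields}, arXiv:2610.33993.

\bibitem{Temam} R. Temam, \emph{Navier--Stokes Equations: Theory and Numerical Analysis}, North-Holland, 1977.

\end{thebibliography}

\end{document}
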